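# Spatial Spillovers without a Big Push: Optimal Expansion in the Spillover Roy Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a program with complementary spillovers can have a tipping point, or increasing returns, when it is expanded optimally. We study the Spillover Roy model of Trinh (2026), which treats spatial and social interactions alike, and find that the answer separates them. On every planar map with bounded interaction weights, any amount of idiosyncratic Gaussian variation in treatment gains makes the optimal participation rate Hölder continuous in the cost of treatment. The bound is uniform in the size of the map and in the pattern of mean gains, and it holds however strong the complementarity is. Consequently, the policy-relevant total effect declines strictly along optimal expansions, and local authorities can nearly reproduce the central optimum. On expander networks the same model has increasing returns. The proof establishes a power-law Imry–Ma theorem for random-field ground states that requires no lattice, no translation invariance, and no finite interaction range.

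## 1 Introduction

Complementarity between neighbors is a standard argument for large place-based programs. If treatment is worth more where surrounding areas are treated, a small program may fail although a large one would succeed (Murphy, Shleifer and Vishny, 1989; Kline and Moretti, 2014). The best scale may then jump as costs change, and small estimation errors may reverse a policy recommendation.

The Spillover Roy model of Trinh (2026) combines this complementarity with selection on gains. In its application to Opportunity Zones, estimated returns diminish along one prescribed expansion path. This does not tell us whether diminishing returns would survive stronger spillovers, or an authority that clusters treatment to exploit them. Nor does it tell us whether it matters that the units lie on a map, since the model is identified in the same way for spatial and social interaction matrices.

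This paper shows that the distinction is decisive for policy. On a map, optimal expansion has no tipping point and has strictly diminishing returns, at every strength of complementarity. On a well-connected social network, the same parameters can produce increasing returns. The intuition is that of Imry and Ma (1975). A map can be divided into districts of $r$ units with about $\sqrt r$ border links each. The idiosyncratic gains of a district also fluctuate by about $\sqrt r$. At every scale, some districts therefore break away from the collective decision.

Our results relate to three literatures. *First*, work on treatment allocation under interference concentrates on learning good rules from data (Viviano, 2025; Ananth, 2026). We study how the value of the optimal rule varies with scale, measured by the policy-relevant effects of Heckman and Vytlacil (2005) and Trinh (2026). Tipping is familiar from mean-field models of social interactions (Brock and Durlauf, 2001), and Bouchaud (2013) surveys the random-field Ising model in that role. Hutchcroft, Rospuskova and Tamuz (2026) relate local coordination to network geometry.

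*Second*, our main theorem extends rigorous work on the Imry–Ma phenomenon, which Aizenman and Wehr (1990) proved for translation-invariant systems on $\mathbb Z^2$. The closest result is the power-law bound of Aizenman and Peled (2019), for translation-invariant, finite-range Ising couplings on $\mathbb Z^2$ and a constant mean field. For nearest-neighbor couplings, Ding and Xia (2021) and Aizenman, Harel and Peled (2020) obtained exponential decay, which we do not improve. Without translation invariance, Dario, Harel and Peled (2024) obtain an inverse power of an iterated logarithm, for more general spin systems but still on $\mathbb Z^2$. For ground states, we obtain a power law on arbitrary planar graphs with arbitrary mean fields, and also for infinite-range weights with bounded mean interaction distance. We know of no earlier result, even a qualitative one, for general planar graphs.

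*Third*, the proof uses separator theory (Lipton and Tarjan, 1979; Miller et al., 1997; Djidjev, 2000). On an irregular map, the units whose treatment is in doubt may lie exactly along the borders of a given partition. Our new step is to perturb each unit in proportion to a current bound on its probability of being in doubt, and to redraw the partition as that bound improves.

Section 2 sets out the model and Section 3 states the results. Section 4 discusses Opportunity Zones, and Section 5 concludes. Proofs are in the Supplementary Appendices.

## 2 The Spillover Roy Model with Optimal Policies

### 2.1 General Model Setup

There are $n$ units and a fixed matrix $\mathbf W$ with $w_{ij}\ge0$, $w_{ii}=0$ and unit row sums. Put $\omega_{ij}=w_{ij}+w_{ji}$. For a vector $x$, we write $|x|=\sum_i|x_i|$ and $\|x\|$ for the Euclidean norm. The vector $x_R$ equals $x$ on the set $R$ and zero elsewhere. Vector inequalities are coordinatewise.

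**Selection and outcomes**

**Assumption 1.** [Spillover Roy model with complementarity] Given propensities $P_i$,

$$
D_i=1\{P_i\ge V_i\},\qquad V_i=\Phi(-\varepsilon_i^{(D)}),\qquad
Y_i^{(d)}=\delta^{(d)}\sum_jw_{ij}D_j+X_i\beta^{(d)}+\varepsilon_i^{(d)},
$$

and $Y_i=Y_i^{(D_i)}$. The disturbance vectors are independent across units and independent of the covariates. Their common law is a finite mixture of centered normals in which $\varepsilon_i^{(D)}$ has unit variance in every component. Moreover, $\Delta:=\delta^{(1)}-\delta^{(0)}\ge0$.

Let $s=\operatorname{Cov}(\varepsilon_i^{(1)}-\varepsilon_i^{(0)},\varepsilon_i^{(D)})$ measure selection on gains. The variable $\varepsilon_i^{(D)}$ is standard normal and independent of the mixture label, so

$$
\mathbb E[\varepsilon_i^{(1)}-\varepsilon_i^{(0)}\mid\varepsilon_i^{(D)}]=s\,\varepsilon_i^{(D)}
$$

(Trinh, 2026, Lemma 2). Relative to treating nobody, the total outcome rises by

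$$
\sum_iD_i\big(B_i+\varepsilon_i^{(1)}-\varepsilon_i^{(0)}\big)+\Delta\sum_{i<j}\omega_{ij}D_iD_j,
\qquad B_i:=X_i(\beta^{(1)}-\beta^{(0)})+\delta^{(0)}\sum_jw_{ji}.
\tag{1}
$$

**The authority's problem**

**Assumption 2.** [Information and heterogeneity] One of the following holds.

(i) *Designation.* Covariates are fixed and $s\ne0$. The authority observes the covariates and $V_1,\dots,V_n$, and chooses the treatment vector $x\in\{0,1\}^n$.

(ii) *Encouragement.* The authority observes only the covariates and chooses the propensities $x\in[0,1]^n$. Here $s\ge0$ and $B_i=b_i+\sigma\xi_i$, where $b$ is fixed, $\sigma>0$, and the $\xi_i$ are independent standard normals.

In both cases, the expectation of (1) given the authority's information is

$$
H(x;h)=\sum_i\big[h_ix_i+\psi(x_i)\big]+\Delta\sum_{i<j}\omega_{ij}x_ix_j,
\qquad h=b+\sigma\xi,\quad \xi\sim N(0,I_n).
\tag{2}
$$

Here $\psi(p)=s\,\phi(\Phi^{-1}(p))$, with $\psi(0)=\psi(1)=0$. Under designation, $b=B$ and $\sigma=|s|$, so the Gaussian heterogeneity is supplied by the model itself. Maximizing (2) is then the ground-state problem of a random-field Ising model. Under encouragement, (2) follows from $\mathbb E[\varepsilon_i^{(D)}1\{V_i\le p\}]=\phi(\Phi^{-1}(p))$ and independence across units, and $\psi$ is concave. We place no restriction on $b$.

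### 2.2 Spatial Structure

**Assumption 3.** [Two-dimensional interaction] There is a constant $\Gamma$ with the following property. For every $\eta\in(0,1]^n$ and $L\ge16$, the units can be partitioned into blocks $R$ with $\|\eta_R\|\le L$ and

$$
\sum_{i<j\text{ in different blocks}}\omega_{ij}\min(\eta_i,\eta_j)\le\frac{\Gamma\|\eta\|^2}{L}.
\tag{3}
$$

With $\eta=\mathbf 1$, this says that districts of at most $L^2$ units can be formed by cutting a share of at most $\Gamma/L$ of the interaction weight. The assumption has content when $\Gamma$ does not grow with $n$, as is the case for the usual spatial weights. Let $\Omega=\max_i\sum_j\omega_{ij}$, which is one plus the largest column sum of $\mathbf W$.

**Proposition 1 (Spatial Weights).** *Assumption 3 holds in each of the following cases.*

*(i) The graph of pairs with $\omega_{ij}>0$ is planar. Then $\Gamma=160\,\Omega$.*

*(ii) Units are represented by closed discs with distinct centers, the discs of linked units intersect, and no point is interior to more than $\nu$ discs. Then $\Gamma=160\,\nu\Omega$.*

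*(iii) Units have locations $o_i\in\mathbb R^2$ with $\|o_i-o_j\|_\infty\ge1$ for $i\ne j$, and $\sum_j\omega_{ij}\|o_i-o_j\|_\infty\le M$ for all $i$. Then $\Gamma=96M$.*

*Proof.* See Appendix S2.1.

Case (i) covers contiguity of connected regions along shared boundary segments, whatever their shapes and sizes. Case (ii) covers nearest-neighbor weights (Miller et al., 1997). Case (iii) covers distance bands and, on a grid, weights proportional to $\text{distance}^{-\alpha}$ for any $\alpha>3$.

### 2.3 Causal Estimands

A regime $a$ assigns a feasible vector $x^a$ to each $h$. Its expected gain is $\mathcal G(a)=\mathbb EH(x^a;h)$ and its expected size is $N(a)=\mathbb E|x^a|$. The population version of Trinh's *policy-relevant total effect* is

$$
\operatorname{PRTOT}(a,a')=\frac{\mathcal G(a')-\mathcal G(a)}{N(a')-N(a)}.
$$

It counts both direct and spillover gains per additional participant.

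Let $F(h)=\max_xH(x;h)$, and let $x(h)$ be the greatest maximizer. We consider two families of optimal regimes.

- The *cost regime* $a(c)$ chooses $x(h-c\mathbf 1)$, which is optimal when each participant costs $c$. Lowering $c$ is a pointwise monotone expansion.
- The *quota regime* $a_k$ maximizes $H(x;h)$ subject to $|x|=k$, for $k\in\{0,\dots,n\}$.

## 3 Returns to Program Expansion

### 3.1 Spatial Settings

Define

$$
\gamma=\tfrac1{67}\exp\{-16(1+2\Gamma\Delta/\sigma)^2\}.
\tag{4}
$$

This exponent depends on neither $n$ nor $b$.

**Theorem 1 (Absence of Tipping).** *Under Assumptions 1–3, for all $c<c'$,*

$$
0\le\frac{N(a(c))-N(a(c'))}{n}\le2\Big(\frac{c'-c}{2\sigma}\Big)^{\gamma}.
$$

*Proof.* See Appendix S1.1.

Thus no sequence of maps with bounded $\Gamma$ can make the optimal participation rate develop a jump. This remains true when the mean gains $b$ are chosen adversarially.

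**Theorem 2 (Strictly Diminishing Returns).** *Suppose Assumptions 1–3 hold, and let $a,a',a''$ be regimes of sizes $k-qn$, $k$ and $k+qn$, with $q>0$.*

*(i) If all three are cost regimes, then*

$$
\operatorname{PRTOT}(a,a')-\operatorname{PRTOT}(a',a'')\ge\sigma(q/2)^{1/\gamma}.
$$

*(ii) If all three are quota regimes, then, for an absolute constant $C$,*

$$
\operatorname{PRTOT}(a,a')-\operatorname{PRTOT}(a',a'')\ge\sigma(q/2)^{1/\gamma}-C\,\frac{\sigma+(1+\Gamma)\Delta}{q\,n^{1/3}}.
$$

*Proof.* See Appendix S1.2.

For cost regimes, a lower bound of zero holds on any network by revealed preference. Part (i) excludes a range of constant returns, even as $n\to\infty$. For quota regimes the sign itself depends on the network, as Proposition 2 will show.

**Theorem 3 (Stability and Decentralization).** *Suppose Assumptions 1–3 hold, and fix $c$. If a random feasible vector $y$ satisfies $\mathbb E[F(h-c\mathbf 1)-H(y;h-c\mathbf 1)]\le\sigma\rho n$, then*

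$$
\frac1n\,\mathbb E\,|y-x(h-c\mathbf 1)|\le4\rho^{\gamma/(1+\gamma)}.
\tag{5}
$$

*In particular, partition the units into jurisdictions, and let $\chi n$ be the sum of $\omega_{ij}$ over separated pairs. Let each jurisdiction maximize $H(\cdot\,;h-c\mathbf 1)$ over its own coordinates, under an arbitrary feasible conjecture about the others that may depend on $h$. The combined decisions satisfy (5) with $\rho=3\Delta\chi/\sigma$.*

*Proof.* See Appendix S1.3.

Nearly optimal programs therefore treat nearly the same places. By Assumption 3, jurisdictions of at most $r\ge256$ units can be drawn with $\chi\le\Gamma/\sqrt r$. Their disagreement with the central optimum decays as a power of $r$. In the language of spin systems, this is power-law decay of the average boundary influence.

### 3.2 Social Networks and Homogeneous Units

Neither the geometry nor the heterogeneity can be dropped.

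**Proposition 2 (Two Routes to a Big Push).** *In (2), let $\mathbf W$ be symmetric and $b=b_0\mathbf 1$.*

*(i) Suppose $n$ is even and the second-largest eigenvalue of $\mathbf W$ is at most $1-\lambda$, where $\lambda\in(0,1]$. Then*

$$
\operatorname{PRTOT}(a_{n/2},a_n)-\operatorname{PRTOT}(a_0,a_{n/2})\ge\lambda\Delta-\frac{4(\sigma+|s|)}{\sqrt{2\pi}}.
$$

*(ii) Under encouragement with $\sigma=0$ and $\Delta>\sqrt{\pi/2}\,s$, there is $p_*<1/2$, depending only on $(\Delta,s)$, such that the optimal participation rate is at most $p_*$ for $c>b_0+\Delta$ and at least $1-p_*$ for $c<b_0+\Delta$.*

*Proof.* See Appendix S2.2.

There are arbitrarily large three-regular graphs with $\lambda$ bounded away from zero (Hoory, Linial and Wigderson, 2006). For large $\Delta$, returns increase on these networks. With identical parameters, they strictly diminish on every sufficiently large three-regular planar network. Part (ii) is the planner's version of the familiar mean-field threshold, and it applies to maps too. Theorem 1 shows that on a map this jump disappears for every $\sigma>0$.

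*Remark.* At weak disorder, the random-field Ising model has long-range order in the ground state on $\mathbb Z^3$ (Imbrie, 1985). The same holds at low temperature on $\mathbb Z^2$ with couplings $\text{distance}^{-\alpha}$ for $2<\alpha\le3$ (Ding, Huang and Maia, 2024). We do not use these results, but they place Proposition 1 at the known boundary in both the dimension and the decay exponent.

## 4 Implications for Opportunity Zones

For 3,699 California tracts, Trinh (2026) reports posterior means of $0.023$ for $\Delta$ and $0.052$ for $s$. The 90% credible intervals are $[-0.004,0.051]$ and $[0.018,0.092]$. The point estimates lie below the threshold in Proposition 2(ii), while the product of the two intervals contains values on both sides of it.

If adjacency is defined by shared boundary segments, Theorems 1–3 apply to optimal designation at every parameter value with $\Delta\ge0$ and $s\ne0$. On large maps, the qualitative conclusion of diminishing returns thus does not depend on the complementarity being small. The exponent (4) is far too small, however, to give a numerically useful bound at this sample size.

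## 5 Conclusion

Spatial and social interaction matrices play the same role in identifying the Spillover Roy model, but they have different implications for program scale. On a map, idiosyncratic gains remove tipping, make the returns to optimal expansion diminish strictly, and permit decentralized targeting. On an expander, strong complementarity produces increasing returns.

Two questions remain open. One is whether the Hölder bound can be improved to a Lipschitz bound on all planar maps. The other concerns substitutes, $\Delta<0$, for which the monotonicity used in our proofs fails.

# Supplementary Appendices

## S1 Proofs of the Main Results

Dividing $H$ and $c$ by $\sigma$, we assume $\sigma=1$ throughout this appendix. We use three elementary facts.

First, $H$ is continuous and supermodular in $x$, with increasing differences in $(x,h)$. Hence the greatest maximizer $x(h)$ exists and is nondecreasing in $h$ (Topkis, 1978).

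Second, $F$ is convex and $\sqrt n$-Lipschitz. The vector $x(h)$ is a subgradient of $F$. Its coordinates are the right partial derivatives of $F$, so it is measurable. Thus

$$
F(h+v)-F(h)=\int_0^1\langle v,x(h+zv)\rangle\,dz.
\tag{S1}
$$

Third, let $y,y'$ be feasible and let $R$ be a set of units. Let $u$ equal $y$ on $R$ and $y'$ elsewhere, and put $u'=y+y'-u$. All terms cancel except those for pairs crossing the boundary of $R$, which gives

$$
H(y;h)+H(y';h)-H(u;h)-H(u';h)=\Delta\sum_{i\in R,\,j\notin R}\omega_{ij}(y_i-y_i')(y_j-y_j').
\tag{S2}
$$

### S1.1 Proof of Theorem 1

For a vector $\eta\ge0$, define

$$
d(h;\eta)=x(h+\eta)-x(h-\eta)\in[0,1]^n,\qquad m(\eta)=\mathbb E\,d(h;\eta).
$$

Both are nondecreasing in $\eta$. Since $b$ is arbitrary, we may absorb $(c+c')/2$ into it. It therefore suffices to prove

$$
|m(t\mathbf 1)|\le2n\,t^\gamma\qquad\text{for all }t>0.
\tag{S3}
$$

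We need three lemmas. The first adapts the surface-tension estimates of Aizenman and Peled (2019, Theorems 3.1 and 3.2).

**Lemma 1.** *Fix $\eta\ge0$ and a set $R$, and put $v=\eta_R$. Define*

$$
g(h)=\langle v,d(h;\eta/32)\rangle,\qquad G(h)=\langle v,d(h;\eta)\rangle,
$$

$$
T(h)=\frac{G(h)}{16}+\Delta\sum_{i\in R,\,j\notin R}\omega_{ij}\,d_i(h;\eta)\,d_j(h;\eta).
$$

*Then, for every $h$,*

$$
g(h+zv)\le G(h)\ \text{ for }|z|\le\tfrac12,
\qquad
\int_{-1/2}^{1/2}g(h+zv)\,dz\le T(h).
\tag{S4}
$$

*Proof.* Write $\eta'=\eta/32$. For $|z|\le1/2$, the vectors $h+zv\pm\eta'$ lie between $h-\eta$ and $h+\eta$. Monotonicity gives the first claim.

By (S1), the integral equals

$$
F(h+\tfrac v2+\eta')+F(h-\tfrac v2-\eta')-F(h+\tfrac v2-\eta')-F(h-\tfrac v2+\eta').
$$

Let $y=x(h+v/2+\eta')$, $y'=x(h-v/2-\eta')$ and $e=y-y'$. Then $0\le e\le d(h;\eta)$. Bound the last two maxima from below by evaluating their objectives at the vectors $u$ and $u'$ of (S2), respectively.

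In the resulting upper bound, the terms in $v$ sum to $\frac12\langle v,y-y'-u+u'\rangle$, which is zero because $v$ is supported on $R$. The terms in $\eta'$ sum to $\langle\eta',y-y'+u-u'\rangle=2\langle\eta'_R,e\rangle$. The remaining terms are given by (S2). The integral is therefore at most

$$
\tfrac1{16}\langle v,e\rangle+\Delta\sum_{i\in R,\,j\notin R}\omega_{ij}e_ie_j\le T(h).\qquad\square
$$

The next lemma takes the place of the ergodic theorem and the variance bounds used on lattices.

**Lemma 2.** *Let $8\le\|v\|\le\sqrt2L$, and put $\kappa=e^{-L^2/16}$. If bounded, measurable, nonnegative functions $g,G,T$ satisfy (S4) for every $h$, then for $h\sim N(b,I_n)$,*

$$
\mathbb EG-\mathbb Eg\ge\kappa\big(\mathbb Eg-\tfrac14\mathbb EG-2\,\mathbb ET\big).
$$

*Proof.* Write $h=h^\perp+zv$ with $z=\langle\xi,v\rangle/\ell^2$ and $\ell=\|v\|$. Then $z$ is independent of $h^\perp$ and has density $f(z)=\ell\phi(\ell z)$. We prove the inequality conditionally on $h^\perp$, regarding $g,G,T$ as functions of $z$.

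Let $I=[-\frac14,\frac14]$, $p=\Pr(z\in I)$ and $G_*=\inf_IG$. By (S4), $g\le G$ everywhere and $g\le G_*\le G$ on $I$. Also $\int_Ig\le T(z)$ for every $z\in I$, so

$$
p\int_Ig\le\mathbb ET.
\tag{S5}
$$

For $z>1/4$ we have $g(z)\le G(z-\frac14)$ and

$$
f(z)\le e^{-\ell^2/32}f(z-\tfrac14)\le\tfrac14f(z-\tfrac14).
$$

Hence $\int_{1/4}^\infty gf\le\frac14\int_0^\infty Gf$. Adding the symmetric bound gives $\mathbb E[g\,1\{z\notin I\}]\le\frac14\mathbb EG$, and consequently

$$
pG_*\ge\mathbb Eg-\tfrac14\mathbb EG.
\tag{S6}
$$

On $I$ we have $f\ge\ell e^{-\ell^2/32}/\sqrt{2\pi}\ge2\kappa\ge2\kappa p$. Therefore

$$
\mathbb EG-\mathbb Eg\ge2\kappa p\int_I(G_*-g)=\kappa\Big(pG_*-2p\int_Ig\Big).
$$

Substituting (S5) and (S6) proves the claim. $\square$

From now on, set $L=16+32\Gamma\Delta$ and $\kappa=e^{-L^2/16}$, so that $\gamma=\kappa/67$.

**Lemma 3.** *Let $\mu\in(0,1]^n$, $\theta\in(0,1]$ and $\eta=\theta\mu$. If $\|\eta\|\ge8$ and $m(\eta)\le\mu$, then*

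$$
\langle\mu,m(\eta/32)\rangle\le(1-\kappa/4)\|\mu\|^2.
$$

*Proof.* Take the partition given by Assumption 3 for $\eta$ and $L$. Merge its blocks in sequence, closing a group as soon as its squared $\eta$-norm reaches $64$, and attach any remainder to the last group. Every group $R$ then satisfies

$$
64\le\|\eta_R\|^2\le L^2+128\le2L^2,
$$

and (3) still holds. Define

$$
U=\theta\|\mu\|^2,\qquad A=\langle\eta,m(\eta)\rangle\le U,\qquad A'=\langle\eta,m(\eta/32)\rangle.
$$

Let $g_R,G_R,T_R$ be the functions of Lemma 1 for the group $R$. Then $\sum_R\mathbb Eg_R=A'$ and $\sum_R\mathbb EG_R=A$. Since $d(h;\eta)\in[0,1]^n$,

$$
\mathbb E[d_i(h;\eta)d_j(h;\eta)]\le\min(\mu_i,\mu_j)=\min(\eta_i,\eta_j)/\theta.
$$

Each separated pair occurs in two of the $T_R$. By (3),

$$
\sum_R\mathbb ET_R\le\frac A{16}+\frac{2\Gamma\Delta\|\eta\|^2}{\theta L}\le\frac U{16}+\frac{2\Gamma\Delta}{L}U\le\frac U8.
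$$

Summing Lemma 2 over the groups gives

$$
U-A'\ge A-A'\ge\kappa\big(A'-\tfrac14A-\tfrac14U\big)\ge\kappa\big(A'-\tfrac12U\big).
$$

Thus $A'\le U(1+\kappa/2)/(1+\kappa)\le(1-\kappa/4)U$. Divide by $\theta$. $\square$

**Proof of Theorem 1.** The bound (S3) is trivial for $t>1$. Otherwise, choose the integer $K\ge0$ with $64^{-K-1}<t\le64^{-K}$.

*(i) Reduction to large $n$.* Replace the system by several disjoint copies, each with the same $b$ and with independent noise. The maximization separates across copies, so $|m(t\mathbf 1)|/n$ is unchanged. Assumption 3 holds with the same $\Gamma$, by partitioning each copy separately. We may therefore assume $n\ge64^{2K+1}$.

*(ii) Iteration.* Define

$$
\mu^0=\mathbf 1,\qquad\eta^j=32^{-j}\mu^j,\qquad\mu^{j+1}=\tfrac12\big(\mu^j+m(\eta^j/32)\big).
$$

Then $2^{-j}\mathbf 1\le\mu^j\le\mathbf 1$. Hence $\eta^j\ge64^{-j}\mathbf 1$, and $\|\eta^j\|\ge8$ for $j\le K$.

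We claim that $m(\eta^j)\le\mu^j$ for all $j$. This is clear for $j=0$. If it holds for $j$, then $m(\eta^j/32)\le\mu^j$, so

$$
m(\eta^j/32)\le\mu^{j+1}\le\mu^j.
$$

It follows that $\eta^{j+1}\le\eta^j/32$, and hence $m(\eta^{j+1})\le\mu^{j+1}$, as claimed.

Lemma 3 now applies for each $j<K$ and yields

$$
\|\mu^{j+1}\|^2\le\langle\mu^j,\mu^{j+1}\rangle\le(1-\kappa/8)\|\mu^j\|^2.
$$

*(iii) Conclusion.* Since $t\mathbf 1\le\eta^K$, we have $m(t\mathbf 1)\le\mu^K$. By Cauchy–Schwarz and $16\log64<67$,

$$
\frac{|m(t\mathbf 1)|}n\le\frac{\|\mu^K\|}{\sqrt n}\le e^{-\kappa K/16}\le e^{\kappa/16}\,t^{\kappa/(16\log64)}\le2t^\gamma.\qquad\square
$$

### S1.2 Proof of Theorem 2

**Cost regimes**

Put $\bar F(c)=\mathbb EF(h-c\mathbf 1)$ and $\bar N(c)=N(a(c))$. By Theorem 1, $\bar N$ is continuous and nonincreasing. Comparison with the choices $x=0$ and $x=\mathbf 1$ shows that $|x(h-c\mathbf 1)|$ tends to $0$ as $c\to\infty$ and to $n$ as $c\to-\infty$. The same limits hold for $\bar N$. By (S1), $\bar F'=-\bar N$.

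Define $\Psi(k)=\inf_c\{\bar F(c)+ck\}$. Every regime satisfies $\mathcal G(a)\le\Psi(N(a))$. Cost regimes attain equality, because $\mathcal G(a(c))=\bar F(c)+c\bar N(c)$.

Write $r=qn$. Choose $c_-<c_0<c_+$ at which $\bar N$ equals $k+r/2$, $k$ and $k-r/2$, respectively. Then $\Psi(k)=\bar F(c_0)+c_0k$, and monotonicity of $\bar N$ gives

$$
\begin{aligned}
\Psi(k-r)&\le\bar F(c_+)+c_+(k-r)\le\bar F(c_0)+c_0(k-r)-\tfrac r2(c_+-c_0),\\
\Psi(k+r)&\le\bar F(c_-)+c_-(k+r)\le\bar F(c_0)+c_0(k+r)-\tfrac r2(c_0-c_-).
\end{aligned}
$$

Theorem 1 gives $q\le2((c_+-c_-)/2)^\gamma$. Hence

$$
2\Psi(k)-\Psi(k-r)-\Psi(k+r)\ge\tfrac r2(c_+-c_-)\ge r(q/2)^{1/\gamma}.
\tag{S7}
$$

Dividing by $r$ proves part (i).

**Quota regimes**

Below, $C$ denotes an absolute constant that may change between lines. Since $\mathcal G(a_{k\pm r})\le\Psi(k\pm r)$, part (ii) follows from (S7) once we show that

$$
\mathcal G(a_k)\ge\Psi(k)-C\big(1+(1+\Gamma)\Delta\big)n^{2/3}\qquad\text{for }0<k<n.
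\tag{S8}
$$

Let $c^*=c^*(h)=\sup\{c:|x(h-c\mathbf 1)|\ge k\}$, which is finite. Let $y$ and $y'$ be the limits of $x(h-c\mathbf 1)$ as $c\uparrow c^*$ and $c\downarrow c^*$. By continuity, both maximize $H(\cdot\,;h-c^*\mathbf 1)$. They satisfy $y'\le y$ and $|y'|\le k\le|y|$.

Apply Assumption 3 with $\eta=\mathbf 1$ and with $16n^{1/3}$ in place of $L$, and list the units block by block. An initial segment of the list splits at most one block. That block has at most $256n^{2/3}$ units, and its internal $\omega$-weight is at most its size because the rows of $\mathbf W$ sum to one. The weight crossing the boundary of the segment is thus at most $C(1+\Gamma)n^{2/3}$.

Change $y'$ into $y$ one coordinate at a time, in this order. By (S2) and the optimality of $y$ and $y'$, every intermediate vector $u$ satisfies

$$
H(u;h-c^*\mathbf 1)\ge F(h-c^*\mathbf 1)-C(1+\Gamma)\Delta n^{2/3}.
$$

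Under designation, one of these vectors has $|u|=k$. Under encouragement, a point between two consecutive vectors has $|u|=k$. It obeys the same bound, because $H$ is concave in each coordinate. Therefore

$$
\mathcal G(a_k)\ge\mathbb E\big[F(h-c^*\mathbf 1)+c^*k\big]-C(1+\Gamma)\Delta n^{2/3}.
\tag{S9}
$$

It remains to handle the randomness of $c^*$. The function $c^*(h)$ is nondecreasing and satisfies $c^*(h+t\mathbf 1)=c^*(h)+t$. Hence $|c^*(h)-c^*(b)|\le\|\xi\|_\infty$. For $j\in\mathbb Z$, put

$$
c_j=c^*(b)+jn^{-1/3},\qquad Z_j=F(h-c_j\mathbf 1)-\bar F(c_j).
$$

Let $c_J$ be a grid point nearest to $c^*(h)$, so that $|J|\le1+n^{1/3}\|\xi\|_\infty$. Since $c\mapsto F(h-c\mathbf 1)+ck$ is $n$-Lipschitz,

$$
F(h-c^*\mathbf 1)+c^*k\ge\Psi(k)-|Z_J|-n^{2/3}.
\tag{S10}
$$

Gaussian concentration for the $\sqrt n$-Lipschitz function $F$ gives $\Pr(|Z_j|>z)\le2e^{-z^2/(2n)}$. With $z_j=2\sqrt{n\log(2+|j|)}$, it follows that

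$$
\mathbb E(|Z_j|-z_j)^+\le\sqrt{2\pi n}\,(2+|j|)^{-2}.
$$

Sum over $j$, and use Jensen's inequality with $\mathbb E\|\xi\|_\infty\le\sqrt n$. This gives

$$
\mathbb E|Z_J|\le\mathbb Ez_J+C\sqrt n\le C\sqrt{n\log(n+2)}\le Cn^{2/3}.
$$

Together with (S9) and (S10), this proves (S8). $\square$

### S1.3 Proof of Theorem 3

**Stability**

Absorb $c$ into $b$. Fix $t>0$ and put $x^\pm=x(h\pm t\mathbf 1)$. Supermodularity and the optimality of $x^+$ give $H(y\wedge x^+;h+t\mathbf 1)\ge H(y;h+t\mathbf 1)$. Hence

$$
t\,|(y-x^+)^+|\le H(y\wedge x^+;h)-H(y;h)\le F(h)-H(y;h).
$$

The same argument with $y\vee x^-$ bounds $t\,|(x^--y)^+|$. Since $x^-\le x(h)\le x^+$,

$$
|y-x(h)|\le|x^+-x^-|+\frac2t\big(F(h)-H(y;h)\big).
$$

By (S3), the expectation is at most $n(2t^\gamma+2\rho/t)$. Taking $t=\rho^{1/(1+\gamma)}$, or letting $t\downarrow0$ if $\rho=0$, proves (5).

**Decentralization**

Let $H_0$ be $H$ with the separated pairs deleted, so that $H_0\le H\le H_0+\Delta\chi n$. The combined decision $y$ maximizes $H_0(x)+\langle e,x\rangle$, where $e\ge0$ collects the conjectured cross-border terms and $|e|\le2\Delta\chi n$. For every feasible $x$,

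$$
H(x;h)\le H_0(x)+\Delta\chi n\le H_0(y)+3\Delta\chi n\le H(y;h)+3\Delta\chi n.
$$

Thus (5) applies with $\rho=3\Delta\chi$. $\square$

## S2 Proofs of the Propositions

### S2.1 Proof of Proposition 1

By Koebe (1936), every finite simple planar graph is the tangency graph of discs with disjoint interiors. Case (i) is therefore case (ii) with $\nu=1$. For the other cases we use a weighted form of the random-cut argument of Har-Peled (2011). In case (ii), the location $o_i$ is the center of disc $i$.

**Construction**

Give unit $i$ mass $\eta_i^2$. While the remaining units have mass at least $L^2/16$, choose a smallest closed axis-parallel square containing remaining mass at least $L^2/16$. Let $\varrho$ be its half-side, and let $Q_u$ be the concentric square of half-side $u$. Since $L^2/16>1$, the square contains at least two locations, and $\varrho>0$.

The square $Q_{3\varrho}$ is covered by $16$ squares of half-side $3\varrho/4$. By minimality, its remaining mass is less than $L^2$. For some $u\in[\varrho,2\varrho]$, remove the remaining units located in $Q_u$ as the next block. When the procedure stops, any units left over form a final block.

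Every block has $\|\eta_R\|\le L$, and there are at most $16\|\eta\|^2/L^2$ steps. Call the *cost* of a step its contribution to the left side of (3), from the pairs that it separates. It suffices to show that, for $u$ uniform on $[\varrho,2\varrho]$, the expected cost is at most $\Gamma L/16$. We may then fix a value of $u$ that meets this bound at each step. All sums below run over remaining units.

**Case (ii)**

If a linked pair is separated, the union of its two discs is connected and has points both inside and outside $Q_u$. So one of the discs meets $\partial Q_u$. The cost is therefore at most $\Omega$ times the sum of $\eta_i$ over the discs meeting $\partial Q_u$.

Only discs that meet $Q_{2\varrho}$ matter. Such a disc, of radius $r_i$, meets $\partial Q_u$ with probability at most $p_i=\min(2r_i/\varrho,1)$. It also contains a disc of diameter $\varrho p_i$ that meets $Q_{2\varrho}$ and hence lies in $Q_{3\varrho}$. Comparing areas gives

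$$
\sum_ip_i^2\le144\nu/\pi<46\nu.
$$

By Cauchy–Schwarz, the discs centered in $Q_{3\varrho}$ contribute at most $L\sqrt{46\nu}\le7\nu L$ to $\sum_i\eta_ip_i$. The others have $r_i>\varrho$ and $p_i=1$, so they contribute at most $46\nu\le3\nu L$. The expected cost is at most $10\nu\Omega L$, as required.

**Case (iii)**

The spacing of locations implies $2\varrho\ge1$. Hence $Q_{2\varrho}$ contains at most $(4\varrho+1)^2\le36\varrho^2$ units. The probability that $o_i\in Q_u$ and $o_j\notin Q_u$ is at most $\|o_i-o_j\|_\infty/\varrho$. By Cauchy–Schwarz, the expected cost is at most

$$
\frac M\varrho\sum_{o_i\in Q_{2\varrho}}\eta_i\le\frac M\varrho\cdot6\varrho L=6ML.\qquad\square
$$

### S2.2 Proof of Proposition 2

Note that $\sum_{i<j}\omega_{ij}x_ix_j=x^\top\mathbf Wx$.

*(i)* If $|x|=n/2$, then $x=\frac12\mathbf 1+y$ with $y\perp\mathbf 1$ and $\|y\|^2\le n/4$. Hence $x^\top\mathbf Wx\le n/2-\lambda n/4$. Also $\xi_ix_i\le\xi_i^+$, $\mathbb E\xi_i^+=1/\sqrt{2\pi}$ and $\psi\le|s|/\sqrt{2\pi}$. Therefore

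$$
\frac{\mathcal G(a_{n/2})}n\le\frac{b_0+\Delta}2-\frac{\lambda\Delta}4+\frac{\sigma+|s|}{\sqrt{2\pi}}.
$$

The claim follows from $\mathcal G(a_0)=0$ and $\mathcal G(a_n)=n(b_0+\Delta)$.

*(ii)* The function $f(p)=\psi(p)-\Delta p(1-p)$ is symmetric about $1/2$, and $f''(1/2)=2\Delta-\sqrt{2\pi}\,s>0$. It therefore has maximizers $p_*<1/2$ and $1-p_*$ on $[0,1]$.

Let $c_0=b_0+\Delta$. Since $x^\top\mathbf Wx\le\|x\|^2$, we have $H(x;b-c_0\mathbf 1)\le\sum_if(x_i)$, with equality for constant vectors. Thus both $p_*\mathbf 1$ and $(1-p_*)\mathbf 1$ are optimal at cost $c_0$. If $x$ is optimal at cost $c$ and $x'$ is optimal at cost $c_0$, adding the two optimality inequalities gives $(c-c_0)(|x|-|x'|)\le0$. Applying this to the two constant maximizers completes the proof. $\square$
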